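# Vote splitting in purely random forests: exact multi-class convergence exponents in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Xu and Zhou proved the rate $O(n^{-1/(8d+2)})$ for purely random forests in multi-class learning, with constants that grow with the number $\tau$ of classes. We determine how far this result can be improved under the same assumptions, namely Lipschitz conditional probabilities and an arbitrary marginal on $[0,1]^d$. For $d\ge3$, at least $\sqrt n$ trees and $\tau=n^{\gamma+o(1)}$, the worst-case excess error with the best number of leaves is $n^{-\beta+o(1)}$, where $4\beta+d(\sqrt{2\beta}+\sqrt{\min\{\gamma,\beta\}})^2=2$. As $\gamma$ grows, this exponent falls from the minimax value $1/(d+2)$ to $1/((3/2+\sqrt2)d+2)$. A single tree attains the exponent $1/(2d+2)$ for any number of classes. Hence, in this worst-case sense, the best-tuned forest is polynomially slower than one well-tuned tree once $\gamma>(3-2\sqrt2)/(d+1)$. The cause is vote splitting: accurate trees divide their votes among many nearly optimal labels, while a few inaccurate trees agree. With midpoint splits, forests of at least $\sqrt n$ trees attain the minimax exponent for any number of classes.

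**Keywords:** Random forests; Multi-class learning; Convergence rate; Lower bound; Plurality vote

## 1. Introduction

A random forests classifier [8] grows many randomized trees and returns the label with the most votes. In the purely random forests of Breiman [7], the leaf, dimension and position of every split are drawn uniformly. This model isolates the effect of voting from that of data-dependent splitting.

Gao and Zhou [14] obtained the rate $O(n^{-1/(8d+2)})$ for these forests in binary classification, and $O(n^{-1/(3.87d+2)})$ for midpoint splits. Gao, Xu and Zhou [13] extended both rates to $\tau$ classes. They bound the excess error of a forest by $\tau$ times that of a tree [13, Lemma 1]. For trees with $k\le n$ leaves, they arrive at the bound $O(\tau^{3/2}k^{-1/(8d)}+\tau^2\sqrt{k/n})$ [13, Theorem 5].

The factors of $\tau$ might appear to be artifacts of the proof, since the most frequent label in a leaf is nearly optimal however many labels there are. We show that a polynomial dependence on $\tau$ is real and is created by the vote. All results assume only Lipschitz conditional probabilities, and the forests have at least $\sqrt n$ trees. The contributions are as follows.

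- For $d\ge2$ and a range of $k$ that includes $k=n^\kappa$, $0<\kappa\le1$, we construct distributions with polynomially many classes on which the forest is worse than its average tree by a factor $\tau^{1-\epsilon}$. Thus the exponent of $\tau$ in [13, Lemma 1] is sharp for the very forests to which that lemma is applied (Theorem 2).
- For $d\ge3$, we find the exact worst-case convergence exponent as a function of the numbers of leaves and classes (Theorems 3 and 4). The upper bounds hold for all $d$. They improve $n^{-1/(8d+2)}$ to $n^{-1/(d+2)+o(1)}$ for fixed $\tau$, and to $O(n^{-1/(2.92d+2)})$ uniformly in $\tau$.
- A single tree attains $n^{-1/(2d+2)}$, up to logarithms, for every $\tau$ (Theorem 1). For $d\ge3$ and $\tau=n^{\gamma+o(1)}$ with $\gamma>(3-2\sqrt2)/(d+1)$, no number of leaves allows the forest to match this worst-case rate.
- Forests with midpoint splits attain $n^{-1/(d+2)+o(1)}$ uniformly in $\tau$, for all $d$ (Theorem 5).

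### 1.1. Related work

Biau et al. [5] proved the consistency of purely random forests for classification. The closest results to ours are those of [13,14], whose model and description of the height of a leaf we use. We know of no earlier lower bound for these forests that depends on the number of classes. The minimax rate for binary Lipschitz classification is $n^{-1/(d+2)}$ [2]. Multi-class rates for nearest neighbors and fixed partitions appear in [9,17].

In regression, averaging cannot increase the mean squared error. Arlot and Genuer [1] showed that it can improve the rate of purely random trees. Klusowski [15] gave sharp rates for centered forests, and Mourtada et al. [16] proved that Mondrian forests are minimax optimal.

Bettinger et al. [3] recently studied pointwise regression by one tree of fixed depth, for densities bounded from below. They obtained the almost sure rate $n^{-1/(d+2)+o(1)}$ for midpoint splits, and about $n^{-1/(5.5d+2)}$ for uniform splits. Their observation that a typical midpoint cell is a cube up to subpolynomial factors also underlies our Theorem 5. Our uniform control of all cells by a Vapnik–Chervonenkis inequality is standard; see [4].

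Theisen et al. [18] gave a condition under which a vote is no worse than its average member. Vote splitting itself is a classical defect of plurality elections. Our point is that the randomness of the split positions suffices to produce it, and that its cost can be computed.

Section 2 treats a single tree. Section 3 gives the lower bounds, and Section 4 the exact exponents. Section 5 considers midpoint splits. Section 6 contains the proofs, and Section 7 concludes.

## 2. Convergence rate of a purely random tree

Fix $d\ge1$ and $L>0$. Let $\mathcal P_\tau$, $\tau\ge2$, be the set of distributions $\mathcal D$ on $[0,1]^d\times[\tau]$ for which every $\eta_j(x)=\Pr[y=j\mid x]$ is $L$-Lipschitz in the Euclidean norm. Write $\mu$ for the marginal of $x$, and $\eta^*=\max_j\eta_j$.

The training sample consists of $n\ge3$ independent examples. For $F\subseteq[0,1]^d$, let $N_j(F)$ count the examples in $F$ with label $j$, and let $P_j(F)=\mathcal D(F\times\{j\})$. A *box* $C$ is a product of intervals. Its diameter is $\nu(C)$, and its *vote* $\hat y(C)$ is the label maximizing $N_j(C)$. All ties go to the smallest label.

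A *purely random tree* with $k$ leaves starts from $[0,1]^d$ and makes $k-1$ splits. Each split draws a leaf, a dimension and a position along that side, all uniformly. The tree predicts $\hat y(C(x))$, where $C(x)=\prod_iC^i(x)$ is the leaf containing $x$. The forest $f_m$ returns the most frequent prediction of $m$ independent trees that share the sample, so $f_1$ is a single tree. The excess error over the Bayes classifier and its worst case are

$$\mathcal E_{\mathcal D}(f_m)=E\big[\eta^*(x)-\eta_{f_m(x)}(x)\big],\qquad W_n(k,m,\tau)=\sup_{\mathcal D\in\mathcal P_\tau}\mathcal E_{\mathcal D}(f_m),$$

where the expectation is over $x\sim\mu$, the sample and the trees.

We write $\ell=\ln n$. Positive constants $c$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, $L$ and parameters declared fixed. They never depend on $x$, $\mathcal D$ or $\tau$. All $o(1)$ terms are uniform in $x$ and $\mathcal D$.

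Leaves are smaller near the boundary of the cube, and a change of variable removes this effect. Define

$$\phi(t)=\arcsin\sqrt t,\qquad J(t,r)=\{t'\in[0,1]:|\phi(t')-\phi(t)|\le r\},\qquad Q_{\mathbf a}(x)=\prod_{i=1}^dJ(x_i,n^{-a_i}).$$

A scalar added to a vector is added to each coordinate. When $k=n^{d\sigma+o(1)}$ with $\sigma>0$, put

$$\psi(a)=(\sqrt{2a}-\sqrt\sigma)^2,\qquad \Psi(\mathbf a)=\sum_i\psi(a_i).$$

The first lemma, proved in Section 6.1, says roughly that a side has radius $n^{-a}$ with probability $n^{-\psi(a)}$.

**Lemma 1.** *The following hold for every $x\in[0,1]^d$.*

*(a) For $I\subseteq[d]$, fixed $w_i\in(1/2,1]$ and all $r_i\in(0,1]$,*
$$\Pr\big[J(x_i,r_i)\not\subseteq C^i(x)\text{ for all }i\in I\big]\lesssim\prod_{i\in I}r_i^{2(1-w_i)}k^{(1/w_i-1)/d}.$$

*(b) For fixed $w\ge1$ and all $r\in(0,1]$,*
$$\Pr[\nu(C(x))\ge r]\lesssim(\ell^2/r)^{2(w-1)}k^{(1/w-1)/d}+e^{-c\ell^2}.$$

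*(c) If $k=n^{d\sigma+o(1)}$ with $\sigma>0$, then for fixed $\mathbf a$ and fixed $0<\zeta<\min_ia_i$,*
$$\Pr\big[Q_{\mathbf a+\zeta}(x)\subseteq C(x)\subseteq Q_{\mathbf a-\zeta}(x)\big]\ge n^{-\Psi(\mathbf a)-o(1)}.$$

When $k=n^{d\sigma+o(1)}$, the choice $w=\sqrt{\sigma/(2a)}$ in (a) and (b) gives

$$\Pr\big[J(x_i,2n^{-a_i})\not\subseteq C^i(x)\text{ for all }i\in I\big]\le n^{-\sum_{i\in I}\psi(a_i)+o(1)}\quad\text{for fixed }a_i\in[\sigma/2,2\sigma),\tag{1}$$

$$\Pr[\nu(C(x))\ge n^{-a}]\le n^{-\psi(a)+o(1)}\quad\text{for fixed }a\in(0,\sigma/2].\tag{2}$$

The second lemma, proved in Section 6.2, controls the votes of all boxes with no dependence on $\tau$.

**Lemma 2.** *There is an event $\Omega$ of the sample, of probability at least $1-1/n$, on which the following hold. For every label $j$ and every $F$ that is a box or a difference of two boxes,*
$$|N_j(F)-nP_j(F)|\lesssim\sqrt{nP_j(F)\ell}+\ell.\tag{3}$$
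*For every box $C$ with $\mu(C)>0$ and every $x\in C$,*
$$\eta^*(x)-\eta_{\hat y(C)}(x)\lesssim\nu(C)+\sqrt{\frac{\eta^*(x)\ell}{n\mu(C)}}+\frac{\ell}{n\mu(C)}.\tag{4}$$

These lemmas give the benchmark against which we compare forests. The proof is in Section 6.3.

**Theorem 1.** *For all $d\ge1$ and $k,\tau\ge2$,*
$$W_n(k,1,\tau)\lesssim(\ln n)^{d+2}\left(k^{-1/(3d)}+\frac{k^{1/3}}{\sqrt n}\right).$$

With $k=\lceil n^{3d/(2d+2)}\rceil$, one tree therefore has excess error $O(n^{-1/(2d+2)}(\ln n)^{d+2})$ for any number of classes.

## 3. Lower bounds for purely random forests by vote splitting

We now let the parameters vary with $n$ so that

$$\frac{\ln k}{\ln n}\to\kappa\in(0,2),\qquad\frac{\ln\tau}{\ln n}\to\gamma\in[0,\infty],\qquad m\ge\sqrt n.\tag{5}$$

Define

$$\theta=3-2\sqrt2,\quad\sigma=\frac\kappa d,\quad g=\min\{\gamma,\theta\sigma\},\quad b=\frac{(\sqrt\sigma-\sqrt g)^2}2,\quad v=\frac{2-\kappa}4.$$

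Since $\sqrt\theta=\sqrt2-1$, we have

$$g\le\theta\sigma\le b\le\sigma/2,\qquad\psi(b)=g=\min\{\gamma,b\},\qquad\psi(\sigma)=\theta\sigma.\tag{6}$$

**Theorem 2.** *Assume (5) with $d\ge2$, $\gamma>0$ and $\sigma\le\sigma_0:=1/(2\theta+3/2)=0.542\ldots$. For every fixed $a\in(b,\sigma/2)$ and all large $n$, there is $\mathcal D_n\in\mathcal P_\tau$ such that*
$$\mathcal E_{\mathcal D_n}(f_m)\gtrsim n^{-a}\qquad\text{and}\qquad\mathcal E_{\mathcal D_n}(f_1)\le n^{-a-\psi(a)+o(1)}.$$

Here the forest and the tree have the same number of leaves. As $a\downarrow b$, we have $\psi(a)\uparrow g$. For $0<\gamma\le\theta\sigma$, the ratio of the two errors can therefore exceed $\tau^{1-\epsilon}$ for any fixed $\epsilon>0$. By [13, Lemma 1], it never exceeds $\tau$.

The construction is given in Section 6.4. It places atoms along $d$ rays from a test point, so that the vote of a leaf encodes how far the leaf extends along each ray. Accurate trees then spread their votes over about $n^g$ optimal labels. One further atom, at distance $n^{-a}$, makes every leaf that reaches it vote for the same wrong label. Only a fraction of about $n^{-\psi(a)}$ of the trees reach that atom, but this is enough to win.

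Two simpler binary examples, given in Section 6.5, cover the remaining cases.

**Lemma 3.** *Let $\ln k/\ln n\to\kappa\in[0,\infty]$, with arbitrary $m\ge1$ and $\tau\ge2$.*

*(a) If $\kappa>0$, then $W_n(k,m,\tau)\ge n^{-\max\{2-\kappa,0\}/4-o(1)}$.*

*(b) If $\kappa<\infty$, then $W_n(k,m,\tau)\ge n^{-\kappa/(2d)-o(1)}$.*

## 4. Exact convergence exponents of purely random forests

A matching upper bound must exclude a second way to lose the vote. Unusually small leaves contain few examples, and they may agree on a label that is wrong because of sampling noise. We show that somewhat larger leaves outvote them. The reason is that votes can hardly be split at a scale where the noise exceeds the variation of the $\eta_j$. The next lemma, proved in Section 6.6, makes this precise.

**Lemma 4.** *Fix $\epsilon,\delta>0$. Let $Q^-\subseteq Q^+$ be deterministic boxes containing $x$, and let $p=\eta^*(x)$. Suppose that*
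$$\mu(Q^+)\le n^\delta\mu(Q^-),\qquad np\,\mu(Q^-)\ge n^\epsilon,\qquad\nu(Q^+)^2\le\frac p{n\mu(Q^+)}.$$
*With probability $1-O(1/n)$, the boxes $C$ with $Q^-\subseteq C\subseteq Q^+$ have at most $n^{4d\delta+o(1)}$ distinct votes.*

This leads to our main result, proved in Section 6.7.

**Theorem 3.** *Under (5), for every $d\ge1$,*
$$W_n(k,m,\tau)\le n^{-\min\{b,v\}+o(1)}.$$
*If $d\ge3$, or if $d=2$ and $\kappa\le1$, then $W_n(k,m,\tau)=n^{-\min\{b,v\}+o(1)}$.*

The estimation term $n^{-v}$ is about $k^{1/4}/\sqrt n$ for any number of classes. The approximation term $n^{-b}$ is about $k^{-1/(2d)}$ for fixed $\tau$, and deteriorates to about $k^{-1/(5.83d)}$ for many classes. The corresponding term for one tree in Theorem 1 lies strictly between the two.

We optimize the number of leaves in Section 6.8.

**Theorem 4.** *Let $\ln\tau/\ln n\to\gamma\in[0,\infty]$ and $m\ge\sqrt n$. Let $\beta$ be the positive solution of*
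$$4\beta+d\left(\sqrt{2\beta}+\sqrt{\min\{\gamma,\beta\}}\right)^2=2.\tag{7}$$
*For every $d\ge1$, the choice $k=\lceil n^{2-4\beta}\rceil$ gives $W_n(k,m,\tau)\le n^{-\beta+o(1)}$. For $d\ge3$,*
$$\inf_{k\ge2}W_n(k,m,\tau)=n^{-\beta+o(1)}.$$

Substitution in (7) gives three consequences for $d\ge3$.

- The forest attains the minimax exponent $1/(d+2)$ if and only if $\gamma=0$.
- We have $\beta<1/(2d+2)$ if and only if $\gamma>(3-2\sqrt2)/(d+1)$. In this range the best-tuned forest is polynomially slower in the worst case than the tree of Theorem 1.
- The exponent decreases to $\beta_\infty=1/((3/2+\sqrt2)d+2)$, and equals $\beta_\infty$ for all $\gamma\ge\beta_\infty$. This is the best exponent in any bound that is uniform in $\tau$.

## 5. Convergence rate of purely random forests with midpoint splits

Let $W_n^{\rm mid}$ denote the worst-case excess error when every split is made at the midpoint of the chosen side. A point then has only polylogarithmically many typical leaves, which limits how far the vote can be split. The following theorem is proved in Section 6.9.

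**Theorem 5.** *For $d\ge1$, $m\ge\sqrt n$ and $k=\lceil n^{d/((d+2)\ln2)}\rceil$,*
$$\sup_{\tau\ge2}W_n^{\rm mid}(k,m,\tau)\le n^{-1/(d+2)+o(1)}.$$

The exponent is optimal by [2]. Thus the two splitting mechanisms have the same best exponent for fixed $\tau$. For $d\ge3$, their best exponents differ as soon as $\tau$ grows polynomially.

## 6. Proofs

We start with two auxiliary lemmas. Put $\Lambda(u,\lambda)=u\ln(u/\lambda)-u+\lambda$.

**Lemma 5.** *Fix $\lambda,u>0$. Let $Z$ be a sum of independent Bernoulli variables whose parameters have sum $(\lambda+o(1))\ell$ and a bounded sum of squares. For integers $h=(u+o(1))\ell$, we have $\Pr[Z=h]\ge n^{-\Lambda(u,\lambda)-o(1)}$.*

*Proof.* For each real $s$, we have $Ee^{sZ}=n^{\lambda(e^s-1)+o(1)}$. By the Gärtner–Ellis theorem [10, Theorem 2.3.6], $Z/\ell$ satisfies the large deviation principle with speed $\ell$ and rate function $\Lambda(\cdot,\lambda)$. Hence it falls in each of $(u-2\epsilon,u-\epsilon)$ and $(u+\epsilon,u+2\epsilon)$ with probability at least $n^{-\Lambda(u,\lambda)-O(\epsilon)}$.

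Each interval corresponds to $O(\ell)$ values of $Z$, so some value on each side of $h$ has probability at least $n^{-\Lambda(u,\lambda)-O(\epsilon)}$. The law of $Z$ is log-concave, hence unimodal, so the same bound holds at $h$. Let $\epsilon\to0$. □

**Lemma 6.** *For $\mathbf r\in(0,1]^d$ and $R\ge1$, the boxes $Q(x,\mathbf r)=\prod_iJ(x_i,r_i)$ satisfy*
$$E_{x\sim\mu}\frac1{\mu(Q(x,\mathbf r))}\lesssim\prod_i\frac1{r_i},\qquad E_{x\sim\mu}\frac{\mu(Q(x,R\mathbf r))}{\mu(Q(x,\mathbf r))}\lesssim R^d.$$

*Proof.* In the coordinates $\phi(x_i)$, tile the cube by $O(\prod_i1/r_i)$ grid boxes $A$ with sides $r_i$. Let $A^+$ be $A$ enlarged by $Rr_i$ on both sides in each dimension $i$. For $x\in A$, we have $A\subseteq Q(x,\mathbf r)$ and $Q(x,R\mathbf r)\subseteq A^+$. So $A$ contributes at most $1$ to the first expectation and at most $\mu(A^+)$ to the second. Each point lies in $O(R^d)$ of the boxes $A^+$. □

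### 6.1. Proof of Lemma 1

*The change of variable.* Put $\omega(t,r)=r\sqrt{t(1-t)}+r^2$. For $\varphi=\phi(t)$ and $\varphi'=\phi(t')$, we have $|t'-t|=\sin|\varphi'-\varphi|\,\sin(\varphi+\varphi')$, and

$$\max\{\sin|\varphi'-\varphi|,\tfrac12\sin2\varphi\}\le\sin(\varphi+\varphi')\le\sin2\varphi+|\varphi'-\varphi|.$$

Thus $|t'-t|\le|\varphi'-\varphi|$ and $|t'-t|\asymp\omega(t,|\varphi'-\varphi|)$. For $r\le1$ and $\omega=\omega(t,r)$, we also have $(\omega+t)(\omega+1-t)=\omega^2+\omega+t(1-t)\asymp\omega^2/r^2$. Therefore

$$|J(t,r)|\asymp\omega,\qquad\Big(1+\frac t\omega\Big)\Big(1+\frac{1-t}\omega\Big)\asymp r^{-2}.\tag{8}$$

*The numbers of splits.* Let $H_i$ count the splits in dimension $i$ on the path to $C(x)$. At step $l$, the leaf of $x$ is chosen with probability $1/l$, independently of the past. For fixed $z_i>0$ with average $\bar z$,

$$E\prod_iz_i^{H_i}=\prod_{l<k}\Big(1+\frac{\bar z-1}l\Big)\lesssim\prod_ik^{(z_i-1)/d}.\tag{9}$$

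Given $\sum_iH_i$, the vector $(H_i)$ is multinomial with equal probabilities. If $k=n^{d\sigma+o(1)}$, Lemma 5 and Stirling's formula give, for fixed $u_i>0$,

$$\Pr\big[H_i=\lfloor u_i\ell\rfloor\text{ for all }i\big]\ge n^{-\sum_i\Lambda(u_i,\sigma)-o(1)}.\tag{10}$$

*The positions of splits.* We use the connection between random search trees and records [11]. Fix $t=x_i$, and let uniform points of $[0,1]$ arrive at the times of a unit-rate Poisson process. Start from $I_0=[0,1]$. An arrival inside the current interval cuts it, and we keep the part containing $t$. This gives intervals $I_0\supseteq I_1\supseteq\cdots$, with each cut uniform on the current interval. Take one such process for each dimension, independent of each other and of $(H_i)$. We may then realize $C^i(x)$ as $I_{H_i}$.

Let $Z(T)$ count the cuts up to time $T$. An arrival is a cut exactly when it is closer to $t$ than all earlier arrivals on its side of $t$. Condition on the unordered set of positions that have arrived by time $T$, with $M_1$ on the left and $M_2$ on the right. This set determines $I_{Z(T)}$, and the arrival order remains uniform.

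The record indicators of a uniform permutation are independent. Hence $Z(T)$ is conditionally a sum of independent Bernoulli variables with parameters $1,\frac12,\dots,\frac1{M_1}$ and $1,\frac12,\dots,\frac1{M_2}$. In particular, for fixed $w>0$,

$$E[w^{Z(T)}\mid M_1,M_2]\lesssim\big((1+M_1)(1+M_2)\big)^{w-1}.\tag{11}$$

We also use that $E(1+M)^s\lesssim(1+EM)^s$ for a Poisson variable $M$ and fixed real $s$.

*Part (a).* Write $J=J(t,r)=[t_1,t_2]$. Let $T^*$ be the first arrival time in $J$, and let $Z^*$ count the cuts before $T^*$. Given $T^*$, the earlier arrivals on the two sides have independent Poisson counts with means $t_1T^*$ and $(1-t_2)T^*$. The argument for (11), together with (8), gives for $w\in(1/2,1]$

$$Ew^{Z^*}\lesssim E\big[(1+t_1T^*)(1+(1-t_2)T^*)\big]^{w-1}\lesssim r^{2(1-w)}\,E\min\{1,|J|T^*\}^{2(w-1)}\lesssim r^{2(1-w)}.$$

The last step holds because $|J|T^*$ is standard exponential and $2(w-1)>-1$. If $J\not\subseteq I_{H_i}$, then $Z^*<H_i$, so $w^{Z^*-H_i}\ge1$. Multiply these inequalities over $i\in I$, take expectations and apply (9).

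*Part (b).* Let $T=\ell^2/r$. If $\nu(C(x))\ge r$, then $|I_{H_i}|\ge r/\sqrt d$ for some $i$. In that dimension, either $|I_{Z(T)}|\ge r/\sqrt d$ or $H_i<Z(T)$. The first event has probability at most $2e^{-Tr/(2\sqrt d)}$. The second has probability at most $Ew^{Z(T)}Ew^{-H_i}\lesssim T^{2(w-1)}k^{(1/w-1)/d}$, by (9) and (11).

*Part (c).* In dimension $i$, write $a=a_i$ and take $T=1/\omega(t,n^{-a})$. With probability $1-o(1)$,

$$J(t,n^{-a-\zeta})\subseteq I_{Z(T)}\subseteq J(t,n^{-a+\zeta}),\qquad\big|\ln\big((1+M_1)(1+M_2)\big)-2a\ell\big|\le\sqrt\ell.$$

Indeed, the inner interval has length $O(n^{-\zeta}/T)$, and every point outside the outer interval is at distance $\gtrsim n^\zeta/T$ from $t$. The last assertion follows from (8) and Markov's inequality applied to $((1+M_1)(1+M_2))^{\pm1}$.

These events depend only on the unordered positions. Given such positions, Lemma 5 shows that $Z(T)=\lfloor u_i\ell\rfloor$ with probability at least $n^{-\Lambda(u_i,2a_i)-o(1)}$. Combine this with (10) and choose $u_i=\sqrt{2a_i\sigma}$, for which $\Lambda(u_i,2a_i)+\Lambda(u_i,\sigma)=\psi(a_i)$. □

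### 6.2. Proof of Lemma 2

Consider a class of sets with at most $S$ traces on any $2n$ points. The relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] state that, with probability at least $1-2\delta$, the true and empirical probabilities $P,\hat P$ of every set in the class satisfy

$$|P-\hat P|\le2\sqrt{\max\{P,\hat P\}\ln(4S/\delta)/n}.$$

At most $2n$ labels occur among $2n$ examples. Hence the sets $F\times\{j\}$ have $S\le(2n+1)^{4d+1}$, whatever $\tau$ is. Taking $\delta=1/(2n)$ and solving the quadratic inequality gives (3).

For $x\in C$, the ratio $P_j(C)/\mu(C)$ is within $L\nu(C)$ of $\eta_j(x)$. By (3), for every $j$,

$$\Big|\frac{N_j(C)}{n\mu(C)}-\eta_j(x)\Big|\lesssim\nu(C)+\sqrt{\frac{(\eta^*(x)+\nu(C))\ell}{n\mu(C)}}+\frac\ell{n\mu(C)}.$$

Apply this to $\hat y(C)$ and to a Bayes label. The inequality $\sqrt{st}\le s+t$ then gives (4). □

### 6.3. Proof of Theorem 1

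On $\Omega$, inequality (4) bounds the excess error at $x$ by a constant times

$$\nu(C(x))+\min\Big\{1,\sqrt{\ell/(n\mu(C(x)))}\Big\}.\tag{12}$$

Integrating Lemma 1(b) with $w=3/2$ over $r\ge1/n$ gives $E\nu(C(x))\lesssim\ell^3k^{-1/(3d)}+1/n$.

For the second term, let $r_i$ be the largest element of $\{\frac12,\frac14,\dots\}\cap[\frac1n,1]$ with $J(x_i,r_i)\subseteq C^i(x)$. We apply Lemma 1(a) with $w_i=3/4$. The probability that some $r_i$ does not exist is $O(k^{1/3}/\sqrt n)$. Using the radii $2r_i$ in the dimensions with $r_i<1/2$, we see that any particular vector $\mathbf r$ occurs with probability $O(k^{1/3}\prod_i\sqrt{r_i})$, uniformly in $x$.

Lemma 6 and Jensen's inequality give $E_x\,\mu(Q(x,\mathbf r))^{-1/2}\lesssim\prod_ir_i^{-1/2}$. There are $O(\ell^d)$ vectors $\mathbf r$, so the second term of (12) has expectation $O(\ell^{d+1/2}k^{1/3}/\sqrt n)$. The complement of $\Omega$ adds at most $1/n$. □

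### 6.4. Proof of Theorem 2

Since $\psi(a)<g$, we can fix $g'\in(\psi(a),g)$. Put

$$\rho=n^{-g'/d},\qquad a_0=\tfrac12\big(\sqrt\sigma+\sqrt{g'/d}\big)^2,\qquad r_l=n^{-a_0}(1+\rho)^{l-1}.$$

Then $\sigma/2<a_0<\sigma$ and $\psi(a_0)=g'/d$. Let $M$ be the last index with $r_M\le1/2$, so that $r_M\ge1/4$ and $M\asymp\ell/\rho$.

We use $K=(M+1)^d=n^{g'+o(1)}$ *ordinary* labels $\mathbf j\in\{0,\dots,M\}^d$ and one further label $*$. For large $n$ we have $K+1\le\tau$. Any remaining labels have probability zero.

*The distribution.* Let $o$ be the center of the cube and $e_1,\dots,e_d$ the standard basis. Set

$$\Delta=\frac{Ln^{-a}}6,\qquad\xi=\frac{L\rho r_1}2,\qquad q=\frac{1+\Delta}{K+1},\qquad\alpha=\frac1{4dM}.$$

Since $g'<b<a<a_0$, we have $\xi=o(\Delta)$ and $\Delta=o(q)$. The marginal consists of the following atoms, where $i\in[d]$ and $l\in[M]$.

| Atom | Mass | $\eta_{\mathbf j}$ | $\eta_*$ |
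|---|---|---|---|
| $o$ | $1/4$ | $q$ | $q-\Delta$ |
| $z_{i,l}=o+r_le_i$ | $\alpha$ | $q+\xi(\mathbb I[j_i=l]-\mathbb I[j_i=l-1])$ | $q-\Delta$ |
| $z_*=o-n^{-a}e_1$ | $1/2$ | $q-3\Delta/K$ | $q+2\Delta$ |

Each row defines a probability vector. To extend $\eta$ to the cube, take open balls of radius $\rho r_1/2$ around the $z_{i,l}$ and of radius $n^{-a}/2$ around $z_*$. These balls are disjoint and avoid $o$. Set $\eta=\eta(o)$ outside them, and interpolate linearly along radii inside them. Every value is a probability vector, and each coordinate has slope at most $L$. So the distribution lies in $\mathcal P_\tau$.

*The sample.* On $\Omega$, inequality (3) gives $|N_j(C)/n-P_j(C)|\le n^{-(1+g')/2+o(1)}$ for all boxes and labels. This is $o(\alpha\xi)$, because $\alpha\xi=n^{-a_0-2g'/d-o(1)}$ and

$$2a_0+\frac{4g'}d-g'\le\sigma+\sqrt{2\sigma g'}+\frac32g'<\sigma\Big(1+\sqrt{2\theta}+\frac32\theta\Big)=\frac\sigma{\sigma_0}\le1.$$

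Here we used $d\ge2$ and $g'<\theta\sigma$. Thus, on $\Omega$, a box cannot vote for a label whose mass in it is at least $\alpha\xi$ below that of another label. This has three consequences.

1. If $z_*\in C$, then $P_*(C)-P_{\mathbf j}(C)\ge\Delta-(\Delta+\xi)/2\ge\alpha\xi$ for every $\mathbf j$. So $C$ votes for $*$.
2. If $C$ contains some atom but not $z_*$, then $P_{\mathbf j}(C)-P_*(C)\ge\alpha(\Delta-\xi)\ge\alpha\xi$. So $C$ votes for an ordinary label.
3. Suppose that $o\in C$ and $z_*\notin C$, and let $l_i$ count the atoms $z_{i,l}$ in $C$. Telescoping along each ray gives
$$P_{\mathbf j}(C)=q\mu(C)+\alpha\xi\sum_i\big(\mathbb I[j_i=l_i]-\mathbb I[j_i=0]\big).$$
If $l_i\ge1$ and $j_i\ne l_i$, replacing $j_i$ by $l_i$ gains at least $\alpha\xi$. So $C$ can vote for $\mathbf j$ only if $l_i\in\{0,j_i\}$ for all $i$.

*The vote at $o$.* Fix a sample in $\Omega$, and let $C=C(o)$. We use the inclusion $[\frac12-r,\frac12+r]\subseteq J(\frac12,2r)$ for $r\le1/2$.

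If some $l_i=M$, then $\nu(C)\ge1/4$. By (2) with an arbitrarily small exponent, this has probability at most $n^{-\sigma+o(1)}\le n^{-g'}$.

If $l_i=l$ with $1\le l<M$, then a cut lies in $\frac12+(r_l,r_{l+1}]$. In the representation of Section 6.1, the first arrival in $\frac12+(0,r_{l+1}]$ must then lie in $\frac12+(r_l,r_{l+1}]$. This last event has probability at most $\rho$, and depends only on the $i$-th Poisson process.

For $I\subseteq[d]$, the event that $l_i=0$ for all $i\in I$ has probability at most $\rho^{|I|}n^{o(1)}$, by (1) with $a_i=a_0$. It is independent of the Poisson processes outside $I$. Summing over $I$, we obtain for every ordinary label

$$\Pr[\hat y(C(o))=\mathbf j]\le n^{-g'}+2^d\rho^dn^{o(1)}=n^{-g'+o(1)}.$$

Next apply Lemma 1(c) with $\mathbf a=(a-2\zeta,\sigma/2,\dots,\sigma/2)$. For large $n$ we have $z_*\in Q_{\mathbf a+\zeta}(o)$. Letting $\zeta\to0$ gives

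$$\Pr[\hat y(C(o))=*]\ge\Pr[z_*\in C(o)]\ge n^{-\psi(a)-o(1)}.$$

We have $\psi(a)<g'<1/2$ and $m\ge\sqrt n$. Chernoff bounds and a union bound over the $K$ ordinary labels show that $f_m(o)=*$ with probability $1-o(1)$. Hence $\mathcal E_{\mathcal D_n}(f_m)\ge(1-o(1))\Delta/4$.

*One tree.* On $\Omega$, the tree predicts the Bayes label at $z_*$. At any other atom, its excess error is at most $2\xi$ unless the leaf contains $z_*$. In that case the excess error is at most $\Delta+\xi$, and the leaf has diameter at least $n^{-a}$. By (2),

$$\mathcal E_{\mathcal D_n}(f_1)\le2\xi+n^{-a-\psi(a)+o(1)}+1/n.$$

The convex function $a+\psi(a)$ equals $2\theta\sigma$ at $\theta\sigma$ and $\sigma/2$ at $\sigma/2$, so it is at most $\sigma/2$ in between. Since $\xi+1/n\lesssim n^{-\sigma/2}$, the claimed bound follows. □

### 6.5. Proof of Lemma 3

Both examples use only labels 1 and 2. By Markov's inequality, a property that one tree has with probability $1-o(1)$ is shared by more than half of the trees with probability $1-o(1)$.

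(a) Fix $0<a<\min\{\kappa,2\}/(2d)$. Let $\mu$ be uniform on $M\asymp n^{da}$ points at mutual distances at least $n^{-a}$. Let $\eta_1\equiv1/2+\Delta$, where $\Delta=\sqrt{M/n}\to0$. By Lemma 1(b) with $w$ slightly above 1, the leaf of an atom contains no other atom with probability $1-o(1)$.

At each atom, $N_1-N_2$ has mean $2\sqrt{n/M}$ and variance $(1+o(1))n/M$. By the central limit theorem, it is negative with probability bounded away from zero. The excess error is therefore $\gtrsim\Delta\asymp n^{(da-1)/2}$. Let $a$ increase to its upper limit.

(b) Fix $a>\kappa/(2d)$. Put mass $1/3$ at the center $o$ and mass $2/3$ at $z=o-n^{-a}e_1$. With $\Delta=Ln^{-a}/2$, set $\eta_1(o)=1/2+\Delta$ and $\eta_1(z)=1/2-\Delta$, and extend by a clipped linear function. By Lemma 1(a) with $w_1$ slightly below 1, we have $z\in C(o)$ with probability $1-o(1)$.

Label 2 has overall probability above $1/2$, so it has a strict majority in the sample with probability at least $1/2-o(1)$. The excess error is therefore $\gtrsim\Delta$. Let $a\downarrow\kappa/(2d)$. □

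### 6.6. Proof of Lemma 4

*Grouping the boxes.* For each of the $2d$ faces of $C$, record the mass of the part of $Q^+$ that this face cuts off, rounded down to a multiple of $n^{-2\delta}\mu(Q^+)/(2d)$. This divides the boxes into $O(n^{4d\delta})$ groups. The parts cut off by corresponding faces are nested, so two boxes $A,C$ in one group satisfy

$$\mu(A\triangle C)\le n^{-2\delta}\mu(Q^+)\le n^{-\delta}\mu(A).$$

Fix a representative $A$ of a group, and put $\lambda=np\mu(A)\in[n^\epsilon,n]$. The hypotheses give $\nu(Q^+)\le p/\sqrt\lambda$. On $\Omega$, inequality (4) shows that all votes of the group belong to the deterministic set

$$Y=\{j:\eta_j(x)\ge p(1-c'\sqrt{\ell/\lambda})\},$$

where $c'$ is a large constant. For large $n$, we have $|Y|\le2/p\le2n$. For $j\in Y$ and $F\subseteq Q^+$,

$$nP_j(F)=np\mu(F)\big(1+O(\sqrt{\ell/\lambda})\big).\tag{13}$$

If $F$ is $C\setminus A$ or $A\setminus C$, then $np\mu(F)\le n^{-\delta}\lambda$. So (3) and (13) give $N_j(F)=np\mu(F)+o(\sqrt\lambda)$, uniformly over $j\in Y$ and the group. Thus $N_j(C)-N_j(A)$ is the same for all $j\in Y$, up to $o(\sqrt\lambda)$. On $\Omega$, every vote $j$ of the group therefore satisfies

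$$N_j(A)\ge\max_{j'\in Y}N_{j'}(A)-\sqrt\lambda.\tag{14}$$

*Few labels satisfy (14).* We may assume $|Y|>\ell^2$. Then $p\le2/\ell^2$ and $\lambda=o(n)$. Define $U(h)=\sum_{j\in Y}\Pr[N_j(A)\ge h]$, and let $h_0$ be the largest integer with $U(h_0)\ge\ell^2$. Each $N_j(A)$ is binomial with mean $\lambda+O(\sqrt{\lambda\ell})$. Bernstein's inequality and $|Y|\le2n$ give $h_0\le\lambda+O(\sqrt{\lambda\ell})$.

Let $s=\lceil\sqrt\lambda\rceil+1$. For $0\le h\le h_0+s$,

$$\frac{\Pr[N_j(A)=h]}{\Pr[N_j(A)=h+1]}=\frac{(h+1)(1-P_j(A))}{(n-h)P_j(A)}\le1+O(\sqrt{\ell/\lambda}).$$

Hence $\Pr[N_j(A)=h]\le e^{O(\sqrt\ell)}\Pr[N_j(A)=h+s]$ for $h\le h_0$. Summing over $h$ and $j$ yields

$$\ell^2\le U(h_0+1-s)\le e^{O(\sqrt\ell)}U(h_0+1)\le e^{O(\sqrt\ell)}\ell^2=n^{o(1)}.$$

Multinomial counts are negatively associated, so the Chernoff bounds apply to $\sum_{j\in Y}\mathbb I[N_j(A)\ge h]$ as they do to independent indicators [12]. Except with probability $2e^{-\ell^2/3}$, some label in $Y$ reaches $h_0$, and at most $2U(h_0+1-s)$ of them reach $h_0+1-s$. In that case only $n^{o(1)}$ labels in $Y$ satisfy (14). A union bound over the groups finishes the proof. □

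### 6.7. Proof of Theorem 3

*Lower bound.* If $v\le b$, apply Lemma 3(a). If $b<v$ and $\gamma=0$, then $b=\kappa/(2d)$ and Lemma 3(b) applies. In the remaining case, let $a\downarrow b$ in Theorem 2. Its condition on $\sigma$ holds for $d=2$ and $\kappa\le1$, since then $\sigma\le1/2$. For $d\ge3$, it follows from $\theta\sigma\le b<v\le1/2-3\sigma/4$.

*Upper bound, Step 1: the error level.* Fix $\epsilon\in(0,b/2)$ with $1/\epsilon$ an integer, and put $c_1=\psi(\sigma/2+\epsilon)>0$. Fix $0<\delta<\min\{\epsilon/2,c_1/(7d)\}$ with $\epsilon/\delta$ an integer. Let $G$ be the finite grid $\{\sigma/2+l\delta:l=0,1,\dots\}\cap[\sigma/2,3\sigma/2]$. Note that $\psi$ is convex, vanishes at $\sigma/2$ and is 1-Lipschitz on $[\sigma/4,2\sigma]$.

Define $B=n^{-b+\epsilon}$ and

$$D(x)=\max_{\mathbf a\in G^d}\frac{\mu(Q_{\mathbf a-2\epsilon}(x))}{\mu(Q_{\mathbf a}(x))},\qquad V(x)^2=\frac1{n\mu(Q_{(\sigma/2+\epsilon)\mathbf 1}(x))},\qquad\Gamma(x)=n^\epsilon\sqrt{D(x)}\,(B+V(x)).$$

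Lemma 6 gives $ED\lesssim n^{2d\epsilon}$ and $EV^2\lesssim n^{-2v+d\epsilon}$. By the Cauchy–Schwarz inequality,

$$E\Gamma\lesssim n^{-\min\{b,v\}+(2d+2)\epsilon}.$$

Since $\epsilon$ can be arbitrarily small, it suffices to prove the following. For $\mu$-almost every $x$, the excess error of the forest at $x$ exceeds $\Gamma(x)$ with probability $O(1/n)$.

Fix $x$, omit it from the notation, and put $p=\eta^*(x)$. We may assume $\Gamma<p$. Call a label *good* if $\eta_j(x)\ge p-\Gamma/2$, and *bad* otherwise. Since $p>B$, equation (6) bounds the number of good labels by

$$\min\{\tau,2/p\}\le n^{g+o(1)}.\tag{15}$$

Put $u_0=n^\epsilon p/(n\Gamma^2)$, and note that $u_0\ge1/n$. If a box containing $x$ has diameter at most $B$ and mass at least $u_0$, the right side of (4) is $o(\Gamma)$. On $\Omega$, such a box votes for a good label.

*Step 2: the share of bad votes.* Given the sample, the *share* of a label is the probability that one tree votes for it at $x$. Let $\pi_{\rm bad}$ be the total share of the bad labels, and $\pi_{\rm good}$ the largest share of a good label.

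Call $\mathbf a\in G^d$ *light* if $\mu(Q_{\mathbf a})<u_0$. Let $\Psi^*$ be the minimum of $\Psi$ over the light vectors, with $\Psi^*=\infty$ if there are none.

For the random leaf $C$, let $a_i(C)$ be the smallest $a\in G$ with $J(x_i,n^{-a})\subseteq C^i$. Since $\max G>5\sigma/4$, inequality (1) shows that some $a_i(C)$ fails to exist with probability at most $n^{-\psi(5\sigma/4)+o(1)}$. Applying (1) with exponents $a_i-\delta$, in the dimensions where $a_i>\sigma/2$, gives

$$\Pr[\mathbf a(C)=\mathbf a]\le n^{-\Psi(\mathbf a)+d\delta+o(1)}.$$

On $\Omega$, a bad vote requires that $\nu(C)\ge B$, or that $\mathbf a(C)$ does not exist, or that $\mathbf a(C)$ is light. Together with (2), this gives

$$\pi_{\rm bad}\le n^{-g-c_0+o(1)}+n^{-\Psi^*+d\delta+o(1)},\tag{16}$$

where $c_0=\min\{\psi(b-\epsilon),\psi(5\sigma/4)\}-g$ is positive by (6).

*Step 3: a good label outvotes the light leaves.* Suppose that $\Psi^*<\infty$, and let $\mathbf a$ be a light vector attaining it. The box defining $V$ has mass $1/(nV^2)\ge u_0$, so some $a_i>\sigma/2+\epsilon$. Put $\mathbf a'=\mathbf a-\epsilon e_i\in G^d$. Convexity gives

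$$0\le\Psi(\mathbf a')\le\Psi^*-c_1.\tag{17}$$

In particular, $\mathbf a'$ is not light.

The nested boxes $Q_{\mathbf a'-l\delta^2}$, $l=0,\dots,1/\delta$, therefore have masses in $[u_0,1]\subseteq[1/n,1]$. So two consecutive ones, $Q^-\subseteq Q^+$, satisfy $\mu(Q^+)\le n^\delta\mu(Q^-)$. Their choice does not depend on the sample. Since $Q^+\subseteq Q_{\mathbf a-2\epsilon}$ and $\mathbf a$ is light, we also have $\mu(Q^+)\le Du_0$. For large $n$, it follows that

$$np\mu(Q^-)\ge\frac{n^\epsilon p^2}{\Gamma^2}\ge n^\epsilon,\qquad\nu(Q^+)^2\le4d\,n^{-\sigma+2\delta}\le B^2\le\frac{\Gamma^2}{n^\epsilon D}\le\frac p{n\mu(Q^+)}.$$

Thus Lemma 4 applies. With probability $1-O(1/n)$, the boxes between $Q^-$ and $Q^+$ have at most $n^{4d\delta+o(1)}$ distinct votes, all of which are good by Step 1.

By Lemma 1(c), the leaf lies between $Q^-$ and $Q^+$ with probability at least $n^{-\Psi(\mathbf a')-d\delta-o(1)}$. Only finitely many exponent vectors can occur here, so this bound is uniform. Using (17), we get

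$$\pi_{\rm good}\ge n^{-\Psi^*+c_1-5d\delta-o(1)}\ge n^{-\Psi^*+2d\delta-o(1)}.\tag{18}$$

*Step 4: the vote.* By (16) and (17), we have $\pi_{\rm bad}=o(1)$, whether or not $\Psi^*$ is finite. Then (15) gives $\pi_{\rm good}\ge n^{-g-o(1)}$. This bound dominates the first term of (16) by a power of $n$, and (18) does the same for the second term. Hence $\pi_{\rm bad}=o(\pi_{\rm good})$ outside an event of probability $O(1/n)$.

Finally, $g\le2\theta<0.35$, so $m\pi_{\rm good}\ge n^{0.1}$ for large $n$. By the Chernoff bounds, except with probability $O(1/n)$, one good label receives more than $m\pi_{\rm good}/2$ votes and all bad labels together receive fewer. The forest then returns a good label. □

### 6.8. Proof of Theorem 4

For fixed $\gamma$, the exponent $b$ is continuous and strictly increasing in $\kappa$, and tends to 0 as $\kappa\to0$. The exponent $v$ decreases to 0 as $\kappa\to2$. So $\min\{b,v\}$ is largest at the unique point where $b=v$. By (6), $\sqrt\sigma=\sqrt{2b}+\sqrt{\min\{\gamma,b\}}$. Substituting $b=v=\beta$ and $d\sigma=2-4\beta$ gives (7), and Theorem 3 gives the upper bound.

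For the lower bound, take any sequence $k_n\ge2$. Every subsequence has a further subsequence along which $\ln k_n/\ln n$ converges to some $\kappa\in[0,\infty]$, and the preceding proofs apply along subsequences. If $0<\kappa<2$, Theorem 3 gives $W_n\ge n^{-\beta-o(1)}$. Otherwise Lemma 3 gives $W_n\ge n^{-o(1)}$. □

### 6.9. Proof of Theorem 5

Put $s=(\ln k)/d$, so that $2^s\asymp n^{1/(d+2)}$. With midpoint splits, the leaf of $x$ is determined by $H=(H_i)$. On the event $H=\mathbf h$, it is the cell $C_{\mathbf h}(x)$ of the regular grid with sides $2^{-h_i}$.

Fix $\epsilon\in(0,1)$, and call $\mathbf h$ *typical* if $|h_i-s|\le\epsilon s$ for all $i$. By (9) and Markov's inequality, $H$ is atypical with probability $O(n^{-c})$. There are $O(\ell^d)$ typical vectors, so one of them has probability $\gtrsim\ell^{-d}$. All trees with this vector cast the same vote at $x$. By the Chernoff bounds, they outnumber all atypical trees with probability $1-O(1/n)$. In that case $f_m(x)=\hat y(C_{\mathbf h}(x))$ for some typical $\mathbf h$.

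The expectation $E_x[1/\mu(C_{\mathbf h}(x))]$ is at most the number $2^{\sum_ih_i}$ of grid cells. Summing the bound (12) over the typical vectors therefore gives

$$\mathcal E_{\mathcal D}(f_m)\lesssim\ell^d\Big(2^{-(1-\epsilon)s}+\sqrt{\ell\,2^{(1+\epsilon)ds}/n}\Big)+\frac1n\le n^{-1/(d+2)+\epsilon+o(1)}.$$

No step depends on $\tau$. Let $\epsilon\to0$. □

## 7. Conclusion

For Lipschitz problems in dimension at least three, we have found the worst-case convergence exponent of purely random forests with at least $\sqrt n$ trees, for every growth exponent of the number of classes. Voting attains the minimax exponent when the classes are subpolynomially many. With sufficiently many classes, it is polynomially worse than using one tree. Midpoint splits keep the minimax exponent throughout.

Our exponents leave factors $n^{o(1)}$ undetermined, and the hard distributions are atomic and depend on $n$ and $k$. The exact many-class exponents remain open for $d=1$, for $d=2$ with $\kappa>1$, and for marginals with bounded densities. It is also open whether greedy splitting suffers a comparable loss from vote splitting.
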